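\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\,{\mathrm d}t}
\newcommand{\ds}{\,{\mathrm d}s}
\newcommand{\gto}{\stackrel{\Gamma}{\to}}
\newcommand{\tto}{\stackrel{\tau}{\to}}
\newcommand{\Dc}{\overline{D(\phi)}}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp penalty scalings in WED optimal control]{Sharp penalty scalings for the\\ Weighted Energy-Dissipation approximation\\ of optimally controlled gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal control problems for gradient flows in which the state equation is replaced by a Weighted Energy-Dissipation penalty, with time scale $\eps$ and penalty parameter $\lambda$. Fukao, Stefanelli, and Voso proved convergence on $[0,T]$ for $\lambda=o(\eps^3e^{-T/\eps})$. We compute the $\Gamma$-limit for every coupling of the two parameters: the state equation survives exactly up to the time $\lim\eps\log(1/\lambda)$. We prove that optimal pairs converge for all target functionals if and only if $\lambda=O(\eps e^{-T/\eps})$. For Bolza targets we identify the limit control problem in all regimes, and the threshold becomes $\lambda=o(e^{-T/\eps})$. The results hold for finite-energy initial data, for targets depending on the velocity and, if the energy has locally compact sublevels, for weakly compact sets of controls.
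\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the variational approximation of the optimal control problem
\begin{equation}\label{P}\tag{$\mathcal P$}
\min_{H^1(0,T;H)\times U}P,\qquad
P(y,u)=\begin{cases}J(y,u)&\text{if }y=S(u),\\ \infty&\text{otherwise}.\end{cases}
\end{equation}
Here $H$ is a Hilbert space, $U\subset L^2(0,T;H)$ collects the admissible controls, $J$ is the target functional, and the state $S(u)$ solves the gradient flow
\begin{equation}\label{gf}
\dot y+\partial\phi(y)\ni u\quad\text{a.e. in }(0,T),\qquad y(0)=y^0,
\end{equation}
of a $\kappa$-convex energy $\phi$.

The \emph{Weighted Energy-Dissipation} (WED) functional associated with \eqref{gf} is
\[
W_\eps(y,u)=\int_0^Te^{-t/\eps}\Big(\frac\eps2\|\dot y\|^2+\phi(y)-(u,y)\Big)\dt
\]
for $y\in K(y^0)=\{y\in H^1(0,T;H):y(0)=y^0,\ \phi\circ y\in L^1(0,T)\}$, and $W_\eps(y,u)=\infty$ for all other $y$. For small $\eps>0$, the functional $W_\eps(\cdot,u)$ has a unique minimizer $y^u_\eps$, which tends to $S(u)$ as $\eps\to0$. We denote the minimum value by $M^u_\eps$ and set $G_\eps(y,u)=W_\eps(y,u)-M^u_\eps\ge0$.

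Functionals of this type were used by Ilmanen \cite{Ilmanen} for mean curvature flow and by Mielke and Ortiz \cite{MO} for general dissipative systems. The Hilbert-space theory for $\kappa$-convex energies, including convergence rates and approximate minimizers, is due to Mielke and Stefanelli \cite{MS}. Nonconvex energies are treated in \cite{AS} and metric spaces in \cite{GQ,RSSS}. In optimal control, Portinale and Stefanelli \cite{PS} penalized \eqref{gf} by the Brezis--Ekeland--Nayroles and De Giorgi functionals. These vanish exactly on solutions, so that only one parameter is involved.

The WED method was brought into optimal control by Fukao, Stefanelli, and Voso \cite{FSV}, whose work is the closest to ours. They introduced the bilevel problem
\begin{equation}\label{Pe}\tag{$\mathcal P_\eps$}
\min_{H^1(0,T;H)\times U}P_\eps,\qquad
P_\eps(y,u)=\begin{cases}J(y,u)&\text{if }y=y^u_\eps,\\ \infty&\text{otherwise},\end{cases}
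\end{equation}
and its penalization
\begin{equation}\label{Pel}\tag{$\mathcal P_{\eps\lambda}$}
\min_{H^1(0,T;H)\times U}P_{\eps\lambda},\qquad
P_{\eps\lambda}(y,u)=J(y,u)+\frac1\lambda G_\eps(y,u).
\end{equation}
Their main result \cite[Thm.~2.2]{FSV} gives existence and the $\Gamma$-limits $P_\eps\gto P$ and $P_{\eps\lambda}\gto P_\eps$, with weak $H^1$ convergence of optimal states. It also gives the joint limit $P_{\eps\lambda_\eps}\gto P$ under the sufficient condition\footnote{Numbering refers to the arXiv version of March 2024. Condition \eqref{old} is the one in the introduction and in the proof. The statement of Theorem 2.2.iv there has $e^{-T/\eps}$, which is a misprint, as Section \ref{example} confirms.}
\begin{equation}\label{old}
\lambda_\eps\,\eps^{-3}e^{T/\eps}\to0.
\end{equation}

Our aim is to describe the joint limit for \emph{every} choice of $\lambda_\eps>0$. It is governed by the two numbers
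\begin{equation}\label{par}
\theta_\eps=\min\big\{T,(\eps\log(1/\lambda_\eps))^+\big\},\qquad \mu_\eps=\lambda_\eps e^{T/\eps}.
\end{equation}
The first is an \emph{effective horizon}. If $\theta_\eps\to\theta$, the $\Gamma$-limit imposes \eqref{gf} on $[0,\theta]$, and afterwards only confines the state to the closure of the domain of $\phi$. In particular, any power law $\lambda_\eps=\eps^k$ loses the state equation entirely. The second number determines the price of a jump at the final time. If $\mu_\eps\to\mu\in(0,\infty)$, a boundary layer replaces the terminal cost by its Moreau envelope with parameter $\mu$.

Our main results are Theorems \ref{main} and \ref{bolza}. Unless $U$ or the domain of $\phi$ is a single point, they yield the following necessary and sufficient conditions.
\begin{center}
\renewcommand{\arraystretch}{1.25}\small
\begin{tabular}{l|l}
Property & holds if and only if\\ \hline
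$P_{\eps\lambda_\eps}\gto P$ & $\limsup\eps\log\lambda_\eps\le-T$\\
optimal values converge for all running costs & $\limsup\eps\log\lambda_\eps\le-T$\\
the same, with terminal costs allowed & $\lambda_\eps=o(e^{-T/\eps})$\\
optimal values and pairs converge for all $J$ & $\lambda_\eps=O(\eps e^{-T/\eps})$
\end{tabular}
\end{center}

We also extend all four parts of \cite[Thm.~2.2]{FSV} to more general data. The initial state need only have finite energy, rather than lie in $D(\partial\phi)$. The target need only be upper semicontinuous in $H^1$, rather than in some $H^\sigma$ with $\sigma<1$. The set $U$, which is compact in \cite{FSV}, may be just weakly compact if $\phi$ has locally compact sublevels. Finally, for compact $U$ we show that optimal states converge strongly in $H^1$.

Section \ref{statement} contains the assumptions, the two theorems, and an example. The estimates are derived in Section \ref{lemmas}. Theorem \ref{main} is proved in Sections \ref{existence}--\ref{sharpness} and Theorem \ref{bolza} in Section \ref{secbolza}.

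\section{Statement of main results}\label{statement}

Let $H$ be a real Hilbert space with norm $\|\cdot\|$ and scalar product $(\cdot,\cdot)$, and let $T>0$. We abbreviate $L^2=L^2(0,T;H)$, $H^1=H^1(0,T;H)$, and $C^0=C^0([0,T];H)$. Our assumptions on the controls and on the energy are as follows.
\begin{itemize}
\item[\textbf{(A1)}] $U\subset L^2$ is nonempty, and either
\begin{itemize}
\item[(a)] $U$ is compact, or
\item[(b)] $U$ is weakly compact and $\{v\in H:\|v\|\le r,\ \phi(v)\le r\}$ is compact for all $r>0$.
\end{itemize}
\item[\textbf{(A2)}] $\phi:H\to(-\infty,\infty]$ is lower semicontinuous, $\psi=\phi-\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa\in\mathbb R$, and $y^0\in D(\phi)=\{\phi<\infty\}$.
\end{itemize}
The set $U$ carries the strong topology in case (a) and the weak one in case (b). The product of the weak topology of $H^1$ and the topology of $U$ is called $\tau$. All topological notions are meant sequentially. Case (b) covers, for example, pointwise bounds on the control in the Allen--Cahn equation on a bounded Lipschitz domain.

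By decreasing $\kappa$ we may assume $\kappa\le0$. Throughout,
\[
0<\eps\le\eps_0:=\min\{T,(1+8|\kappa|)^{-1}\}.
\]
The set $D(\phi)$ is convex, and $\phi$ is bounded below on bounded sets because $\psi$ has a continuous affine minorant. We write $\partial\phi(v)=\partial\psi(v)+\kappa v$. The following classical facts are taken from \cite[Thms.~2.2 and 3.6, Props.~2.11 and 3.12, Lemme~3.3]{Brezis}.

\begin{proposition}[Gradient flows and Moreau--Yosida approximation]\label{classical}
Assume {\rm(A2)}. For all $u\in L^2$, problem \eqref{gf} has a unique solution $y=S(u)\in H^1$, and
\begin{equation}\label{energy}
\int_0^t\|\dot y\|^2\ds+\phi(y(t))=\phi(y^0)+\int_0^t(u,\dot y)\ds\qquad\forall t\in[0,T].
\end{equation}
For $\delta>0$, the minimum $\psi_\delta(v)=\min_z\{\psi(z)+\|z-v\|^2/(2\delta)\}$ is attained at a unique point $R_\delta v$, and $R_\delta$ is $1$-Lipschitz. The function $\psi_\delta$ is convex and $C^1$, with $\nabla\psi_\delta(v)=(v-R_\delta v)/\delta\in\partial\psi(R_\delta v)$. As $\delta\downarrow0$, one has $\psi_\delta\uparrow\psi$ on $H$ and $R_\delta v\to v$ for all $v\in\Dc$.
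\end{proposition}

For the target functional we require that
\begin{itemize}
\item[\textbf{(A3)}] $J:H^1\times U\to[0,\infty)$ is $\tau$-lower semicontinuous, and each $J(\cdot,u)$ is upper semicontinuous for the strong topology of $H^1$.
\end{itemize}
The assumptions of \cite{FSV} imply (A1)--(A3). The velocity-tracking target $\|\dot y-\dot y_d\|^2_{L^2}$, with $y_d\in H^1$, fulfills (A3) but is not admissible in \cite{FSV}.

From now on $\eps$ runs through a sequence tending to $0$, and so does $\lambda$ when $\eps$ is fixed. For functionals on $H^1\times U$, the notation $F_n\gto F$ stands for sequential $\Gamma$-convergence \cite{DM}. This means that $F(y,u)\le\liminf F_n(y_n,u_n)$ whenever $(y_n,u_n)\tto(y,u)$, and that each $(y,u)$ is the $\tau$-limit of a \emph{recovery sequence} with $\limsup F_n(y_n,u_n)\le F(y,u)$.

We say that \emph{the minimizers of $F_n$ converge to those of $F$} if $\min F_n\to\min F$ and every sequence of minimizers $(y_n,u_n)$ has a subsequence such that
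\begin{itemize}
\item $(y_n,u_n)\tto(y,u)$ and $y_n\to y$ in $C^0$, where $(y,u)$ minimizes $F$;
\item $y_n\to y$ strongly in $H^1$ if $u_n\to u$ strongly in $L^2$, as is always true in case (a).
\end{itemize}

To describe the joint limit, for $\theta\in[0,T]$ we define
\[
\mathcal A^\theta=\big\{(y,u)\in H^1\times U:\ y=S(u)\text{ on }[0,\theta],\ \ y(t)\in\Dc\ \ \forall t\in[0,T]\big\}.
\]
We let $P^\theta=J$ on $\mathcal A^\theta$ and $P^\theta=\infty$ elsewhere, so that $P^T=P$.

\begin{theorem}[General targets]\label{main}
Assume {\rm(A1)--(A3)}, let $\lambda_\eps>0$ be arbitrary, and define $\theta_\eps$ by \eqref{par}.
\begin{enumerate}
\item[{\rm i)}] Problems \eqref{P}, \eqref{Pe}, and \eqref{Pel} are solvable for all $\eps\le\eps_0$ and $\lambda>0$.
\item[{\rm ii)}] As $\eps\to0$, $P_\eps\gto P$ and the minimizers of $P_\eps$ converge to those of $P$.
\item[{\rm iii)}] For fixed $\eps$ and $\lambda\to0$, $P_{\eps\lambda}\gto P_\eps$ and the minimizers of $P_{\eps\lambda}$ converge to those of $P_\eps$.
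\item[{\rm iv)}] If $\theta_\eps\to\theta$, then $P_{\eps\lambda_\eps}\gto P^\theta$. If $D(\phi)\ne\{y^0\}$, then $P_{\eps\lambda_\eps}$ has a $\Gamma$-limit if and only if $\theta_\eps$ converges, and
\[
P_{\eps\lambda_\eps}\gto P\quad\Longleftrightarrow\quad\limsup_{\eps\to0}\eps\log\lambda_\eps\le-T.
\]
\item[{\rm v)}] The minimizers of $P_{\eps\lambda_\eps}$ converge to those of $P$ if
\begin{equation}\label{sharp}
\limsup_{\eps\to0}\lambda_\eps\,\eps^{-1}e^{T/\eps}<\infty.
\end{equation}
\item[{\rm vi)}] Suppose that \eqref{sharp} fails and $D(\phi)\ne\{y^0\}$, and let $\bar u\ne\tilde u$ be any two controls in $U$. Then there is a target $J$ fulfilling {\rm(A3)} such that $\bar u$ is the only optimal control of \eqref{P} and $\min P>0$, whereas along a subsequence $\min P_{\eps\lambda_\eps}\to0$ and all optimal controls for $P_{\eps\lambda_\eps}$ converge to $\tilde u$.
\end{enumerate}
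\end{theorem}

The target constructed in vi) is upper semicontinuous in $y$ for uniform convergence, hence in $H^\sigma(0,T;H)$ for $\sigma>1/2$. Condition \eqref{sharp} is therefore necessary within the class of targets of \cite{FSV} as well.

When \eqref{sharp} fails, optimal states may be unbounded in $H^1$, and the $\Gamma$-limit in iv) need not determine the limit of the optimal controls. We identify this limit for targets of Bolza type, replacing (A3) by
\begin{itemize}
\item[\textbf{(A4)}] $H$ is separable and
\[
J(y,u)=f(y(T))+\int_0^Tg(t,y(t))\dt+q(u).
\]
Here $f:H\to[0,\infty)$ is continuous, $q:U\to[0,\infty)$ is lower semicontinuous, and $g\ge0$ is a Carath\'eodory function with $\sup_{\|v\|\le r}g(\cdot,v)\in L^1(0,T)$ for all $r>0$.
\end{itemize}
Let $g_*(t)=\inf_{z\in D(\phi)}g(t,z)$ and $f_0=f$. With the convention $1/\infty=0$, set
\begin{gather*}
f_\mu(x)=\inf_{z\in D(\phi)}\Big\{f(z)+\frac{\|z-x\|^2}{2\mu}\Big\}\qquad\text{for }\mu\in(0,\infty],\\
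j_{\theta\mu}(u)=f_\mu(S(u)(T))+\int_0^\theta g(t,S(u)(t))\dt+\int_\theta^Tg_*(t)\dt+q(u).
\end{gather*}
Note that $j_{T0}(u)=J(S(u),u)$ is the reduced cost of \eqref{P}.

\begin{theorem}[Bolza targets]\label{bolza}
Assume {\rm(A1)}, {\rm(A2)}, and {\rm(A4)}.
\begin{enumerate}
\item[{\rm i)}] Let $\theta_\eps\to\theta\in[0,T]$ and $\mu_\eps\to\mu\in[0,\infty]$, which always holds along a subsequence. Then the reduced costs $j_\eps(u)=\inf_yP_{\eps\lambda_\eps}(y,u)$ $\Gamma$-converge on $U$ to $j_{\theta\mu}$, and $\inf P_{\eps\lambda_\eps}\to\min_Uj_{\theta\mu}$. If $P_{\eps\lambda_\eps}(y_\eps,u_\eps)-\inf P_{\eps\lambda_\eps}\to0$, every limit point of $(u_\eps)$ minimizes $j_{\theta\mu}$.
\item[{\rm ii)}] Let $D(\phi)\ne\{y^0\}$. Then $\inf P_{\eps\lambda_\eps}\to\inf P$ for all targets as in {\rm(A4)} if and only if $\mu_\eps\to0$. The same convergence holds for all such targets with $f=0$ if and only if $\theta_\eps\to T$.
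\end{enumerate}
\end{theorem}

\subsection{An example}\label{example}
Take $H=\mathbb R$, $T=1$, $\phi=0$, and $y^0=0$. Let $U$ consist of the constants $u\in[0,1]$ and let
\[
J(y,u)=\tfrac12(y(1)-1)^2+\tfrac12u^2.
\]
Since $S(u)(t)=ut$, the optimal control of \eqref{P} is $1/2$.

The WED minimizer fulfills $\dot y^u_\eps(t)=u(1-e^{(t-1)/\eps})$, so that $y^u_\eps(1)=b_\eps u$ with $b_\eps=1-\eps(1-e^{-1/\eps})$. Moreover, $G_\eps(y^u_\eps+w,u)=\frac\eps2\int_0^1e^{-t/\eps}\dot w^2\dt$ if $w(0)=0$. Given $w(1)=d$, the least value of this expression is $d^2/(2(e^{1/\eps}-1))$. Setting $m=\lambda(e^{1/\eps}-1)$, we reduce \eqref{Pel} to
\[
\min_{u\in[0,1],\ d\in\mathbb R}\Big\{\frac12(b_\eps u+d-1)^2+\frac12u^2+\frac{d^2}{2m}\Big\}.
\]
The optimal control is $b_\eps/(1+b_\eps^2+m)$. If $\lambda=\lambda_\eps$ and $\mu_\eps\to\mu$, it tends to $1/(2+\mu)$, in agreement with Theorem \ref{bolza}. For $\lambda_\eps=\eps^k$ the limit is $0$. For $\lambda_\eps=e^{-1/\eps}$ it is $1/3$, even though $P_{\eps\lambda_\eps}\gto P$.

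\section{Preliminary lemmas}\label{lemmas}

In this section we assume only (A1)--(A2). The letter $c$ denotes constants depending only on $T$, $U$, $\phi$, and $y^0$. Further dependences are shown by subscripts.

Set $|w|_\eps^2=\int_0^Te^{-t/\eps}\|w\|^2\dt$. If $w\in H^1$ and $w(0)=0$, integration by parts gives $|w|_\eps^2\le2\eps\int_0^Te^{-t/\eps}(w,\dot w)\dt$, whence
\begin{equation}\label{hardy}
|w|_\eps\le2\eps|\dot w|_\eps.
\end{equation}
This weighted Poincar\'e inequality is a standard tool in the subject, see \cite{RSSS,ST}. We combine it with the uniform-convexity argument of \cite{MS} and \cite[Lemma~3.3]{FSV}.

\begin{lemma}[Coercivity]\label{coer}
For $u\in L^2$, the functional $W_\eps(\cdot,u)$ is convex and lower semicontinuous on $H^1$ and has a unique minimizer $y^u_\eps$. Let $a_\eps=1+4\kappa\eps\in[1/2,1]$. For all $y\in K(y^0)$ and $t\in[0,T]$,
\begin{align}
a_\eps\|\dot y-\dot y^u_\eps\|^2_{L^2}&\le2\eps^{-1}e^{T/\eps}G_\eps(y,u),\label{gap1}\\
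a_\eps\|y(t)-y^u_\eps(t)\|^2&\le2e^{t/\eps}G_\eps(y,u).\label{gap2}
\end{align}
\end{lemma}

\begin{proof}
The functional is finite at the constant trajectory $y^0$, and it is lower semicontinuous by Fatou's lemma. Let $y_1,y_2\in K(y^0)$, $w=y_2-y_1$, and $r\in(0,1)$. By $\kappa$-convexity,
\[
W_\eps(y_1+rw,u)\le(1-r)W_\eps(y_1,u)+rW_\eps(y_2,u)-\frac{r(1-r)}2\big(\eps|\dot w|_\eps^2+\kappa|w|_\eps^2\big).
\]
By \eqref{hardy}, the last bracket is at least $a_\eps\eps|\dot w|_\eps^2$. Thus $W_\eps(\cdot,u)$ is strongly convex on $H^1$ and has a unique minimizer.

Now choose $y_1=y^u_\eps$ and $y_2=y$. We bound the left-hand side below by $M^u_\eps$, divide by $r$, and let $r\to0$ to find
\[
a_\eps\eps|\dot w|_\eps^2\le2G_\eps(y,u).
\]
This implies \eqref{gap1}. It also implies \eqref{gap2}, since $\|w(t)\|^2\le|\dot w|^2_\eps\int_0^te^{s/\eps}\ds\le\eps e^{t/\eps}|\dot w|_\eps^2$.
\end{proof}

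\begin{lemma}[The control term]\label{compact}
Let $u_n\to u$ in $U$, and let $(y_n)$ be bounded in $H^1$ with $\sup_n\int_0^T\phi(y_n)\dt<\infty$. Then $\int_0^T\omega\,(u_n-u,y_n)\dt\to0$ for all $\omega\in L^\infty(0,T)$.
\end{lemma}

\begin{proof}
Case (a) is immediate. In case (b) it suffices to show that $(y_n)$ is relatively compact in $C^0$. The functions $y_n$ are uniformly bounded and uniformly $1/2$-H\"older continuous, and $\int_0^T\phi(y_n)^+\dt\le C$ for some $C$. Every subinterval of length $r$ thus contains a point where $\phi(y_n)\le C/r$. Hence all values $y_n(t)$ lie within distance $O(\sqrt r)$ of a compact set independent of $n$ and $t$. As $r$ is arbitrary, these values form a totally bounded set, and the Ascoli--Arzel\`a theorem applies.
\end{proof}

\begin{lemma}[Continuity of $S$]\label{contS}
For all $u\in U$ one has $\|S(u)\|_{H^1}\le c$ and $\sup_t\phi(S(u)(t))\le c$. If $u_n\to u$ in $U$, then $S(u_n)\to S(u)$ in $C^0$ and weakly in $H^1$.
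\end{lemma}

\begin{proof}
Let $y=S(u)$. We have $-\phi(y(t))\le c(1+\|y(t)\|)+\frac{|\kappa|}2\|y(t)\|^2$ and $\|y(t)\|^2=\|y^0\|^2+2\int_0^t(y,\dot y)\ds$. Hence \eqref{energy} and Young's inequality give
\[
\int_0^t\|\dot y\|^2\ds\le c+c\int_0^t\|y\|^2\ds.
\]
Since $\|y(t)\|^2\le2\|y^0\|^2+2T\int_0^t\|\dot y\|^2\ds$, the $H^1$ bound follows from Gronwall's lemma. The energy bound then follows from \eqref{energy}.

For $z_n=S(u_n)-S(u)$, the monotonicity of $\partial\psi$ yields
\[
\frac12\|z_n(t)\|^2\le|\kappa|\int_0^t\|z_n\|^2\ds+\int_0^t(u_n-u,z_n)\ds.
\]
The last term tends to $0$ for each $t$ by Lemma \ref{compact}. It is equicontinuous in $t$, so the convergence is uniform. Gronwall's lemma gives $z_n\to0$ in $C^0$.
\end{proof}

The next lemma adapts the causal limit of \cite{MS}, to which the method and the rate $\sqrt\eps$ are due. We give a proof because we need it for a fixed datum $y^0\in D(\phi)$, uniformly in $u$, and with strong convergence in $H^1$.

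\begin{lemma}[Causal limit]\label{causal}
For all $u\in U$,
\begin{equation}\label{rate}
\|y^u_\eps\|_{H^1}\le c,\qquad\|y^u_\eps-S(u)\|_{C^0}\le c\sqrt\eps.
\end{equation}
If $u_\eps\to u$ in $U$, then $y^{u_\eps}_\eps\to S(u)$ in $C^0$ and weakly in $H^1$. If $u_\eps\to u$ strongly in $L^2$, the convergence is strong in $H^1$.
\end{lemma}

\begin{proof}
Let $(p,\cdot)+b$ be an affine minorant of $\psi$. Subtracting it from $\psi$ and $\phi$, and subtracting $p$ from all controls, changes neither the gradient flows nor the WED minimizers. We may thus assume $\psi\ge0$.

\emph{Step 1: regularization.} Fix $\eps$ and $u$, and let $W^\delta$ be $W_\eps(\cdot,u)$ with $\psi_\delta$ in place of $\psi$. By Lemma \ref{coer} it has a minimizer $v_\delta$. The minimum value $m_\delta\le M^u_\eps$ increases as $\delta\downarrow0$. For $\delta'<\delta$, estimate \eqref{gap1} for $W^\delta$ gives
\[
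\|v_{\delta'}-v_\delta\|^2_{H^1}\le c_\eps\big(W^\delta(v_{\delta'})-m_\delta\big)\le c_\eps(m_{\delta'}-m_\delta).
\]
Hence $v_\delta$ converges in $H^1$ to some $v_0$, and $W^\delta(v_0)=\lim_{\delta'\to0}W^\delta(v_{\delta'})\le M^u_\eps$. By monotone convergence $W_\eps(v_0,u)\le M^u_\eps$, that is, $v_0=y^u_\eps$.

As $\nabla\psi_\delta$ is Lipschitz, $v=v_\delta$ belongs to $H^2(0,T;H)$ and solves the Euler--Lagrange problem
\begin{equation}\label{EL}
-\eps\ddot v+\dot v+\nabla\psi_\delta(v)+\kappa v=u,\qquad v(0)=y^0,\quad\dot v(T)=0.
\end{equation}

\emph{Step 2: energy estimate.} Test \eqref{EL} with $e^{-\alpha t}\dot v$, where $\alpha\ge0$. Integrating by parts and dropping nonnegative terms, we get
\[
\Big(1-\frac{\alpha\eps}2\Big)\int_0^Te^{-\alpha t}\|\dot v\|^2\dt+e^{-\alpha T}\psi_\delta(v(T))\le\psi(y^0)+\int_0^Te^{-\alpha t}(u-\kappa v,\dot v)\dt.
\]
Take $\alpha=1/\eps_0$ and apply \eqref{hardy} to $v-y^0$. This gives
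\[
\tfrac12|\dot v|_{\eps_0}^2\le\psi(y^0)+|u-\kappa y^0|_{\eps_0}|\dot v|_{\eps_0}+2|\kappa|\eps_0|\dot v|^2_{\eps_0}.
\]
Since $2|\kappa|\eps_0\le1/4$, we have $\|v_\delta\|_{H^1}\le c$, which proves the first bound in \eqref{rate}.

Next take $\alpha=0$ and let $\delta\to0$. Since the continuous functions $\psi_\delta$ increase to $\psi$, we have $\liminf\psi_\delta(v_\delta(T))\ge\psi(y^u_\eps(T))$. Therefore
\begin{equation}\label{energyeps}
\|\dot y^u_\eps\|^2_{L^2}+\phi(y^u_\eps(T))\le\phi(y^0)+\int_0^T(u,\dot y^u_\eps)\dt.
\end{equation}

\emph{Step 3: error estimate.} Let $y=S(u)$, $w=v-y$, and $\xi=u-\dot y-\kappa y\in\partial\psi(y)$. By Lemma \ref{contS}, $\|\xi\|_{L^2}+\|w\|_{H^1}\le c$. Writing $v=R_\delta v+\delta\nabla\psi_\delta(v)$ and using monotonicity, we find
\[
(\nabla\psi_\delta(v)-\xi,w)\ge\delta\big(\nabla\psi_\delta(v)-\xi,\nabla\psi_\delta(v)\big)\ge-\tfrac\delta4\|\xi\|^2.
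\]
Testing the difference of \eqref{EL} and \eqref{gf} with $w$ on $(0,t)$ thus yields
\[
\frac12\|w(t)\|^2\le\eps(\dot v(t),w(t))-\eps\int_0^t(\dot v,\dot w)\ds+c\delta+|\kappa|\int_0^t\|w\|^2\ds,
\]
and consequently
\[
\|w(t)\|^2\le4\eps^2\|\dot v(t)\|^2+c(\eps+\delta)+4|\kappa|\int_0^t\|w\|^2\ds.
\]
Gronwall's lemma gives $\|w\|^2_{L^2}\le c(\eps+\delta)$. Hence $\|w(t')\|^2\le c(\eps+\delta)$ at every $t'$ with $\eps\|\dot v(t')\|^2\le\|\dot v\|^2_{L^2}$. Each subinterval of length $\eps$ contains such a point, and $w$ oscillates by at most $c\sqrt\eps$ on it. Thus $\|w\|^2_{C^0}\le c(\eps+\delta)$, and letting $\delta\to0$ completes the proof of \eqref{rate}.

\emph{Step 4: convergence.} The uniform and the weak convergence of $y^{u_\eps}_\eps$ to $y=S(u)$ follow from \eqref{rate} and Lemma \ref{contS}. If $u_\eps\to u$ strongly, \eqref{energyeps} and \eqref{energy} give
\[
\limsup_{\eps\to0}\|\dot y^{u_\eps}_\eps\|^2_{L^2}\le\phi(y^0)-\phi(y(T))+\int_0^T(u,\dot y)\dt=\|\dot y\|^2_{L^2},
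\]
so the convergence is strong in $H^1$.
\end{proof}

\begin{lemma}[Dependence on the control for fixed $\eps$]\label{fixed}
If $u_n\to u$ in $U$, then $M^{u_n}_\eps\to M^u_\eps$ and $y^{u_n}_\eps\to y^u_\eps$ strongly in $H^1$. Moreover, $G_\eps$ is $\tau$-lower semicontinuous.
\end{lemma}

\begin{proof}
Let $(y_n)$ be bounded in $H^1$ with $\sup_nW_\eps(y_n,u_n)<\infty$. Then $\sup_n\int_0^T\phi(y_n)\dt<\infty$, and Lemma \ref{compact} gives
\begin{equation}\label{swap}
W_\eps(y_n,u_n)-W_\eps(y_n,u)\to0.
\end{equation}
This applies to $y_n=y^{u_n}_\eps$, because of \eqref{rate} and $M^{u_n}_\eps\le W_\eps(y^0,u_n)\le c$. Hence
\[
M^u_\eps\le W_\eps(y^{u_n}_\eps,u)=M^{u_n}_\eps+o(1)\le W_\eps(y^u_\eps,u_n)+o(1)=M^u_\eps+o(1).
\]
It follows that $M^{u_n}_\eps\to M^u_\eps$ and $G_\eps(y^{u_n}_\eps,u)\to0$, and \eqref{gap1} gives the strong convergence. The last assertion follows from \eqref{swap}, the continuity of $u\mapsto M^u_\eps$, and the weak lower semicontinuity of the convex functional $W_\eps(\cdot,u)$.
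\end{proof}

We turn to upper bounds for $G_\eps$. Since $D(\phi)$ may have empty interior, we build competitors by convex interpolation.

\begin{lemma}[Competitors]\label{comp}
Let $u\in U$, let $\zeta\in H^1$ with $\sup_t\phi(\zeta(t))<\infty$, and let $\chi:[0,T]\to[0,1]$ be Lipschitz with $\chi(0)=0$. Then $y=y^u_\eps+\chi(\zeta-y^u_\eps)$ belongs to $K(y^0)$, and
\[
G_\eps(y,u)\le\int_0^Te^{-t/\eps}\Big(\frac\eps2\big(\|\dot y\|^2-\|\dot y^u_\eps\|^2\big)+c_\zeta\,\chi\,(1+\|u\|)\Big)\dt.
\]
\end{lemma}

\begin{proof}
By \eqref{rate} we have $\|y^u_\eps\|_{C^0}\le c$, and so $\phi(y^u_\eps)\ge-c$. By $\kappa$-convexity,
\[
\phi(y)-\phi(y^u_\eps)\le\chi\Big(\phi(\zeta)-\phi(y^u_\eps)+\frac{|\kappa|}2\|\zeta-y^u_\eps\|^2\Big)\le c_\zeta\chi\quad\text{a.e.}
\]
In addition, $|(u,y-y^u_\eps)|\le c_\zeta\chi\|u\|$. The claim follows by integration.
\end{proof}

\begin{lemma}[Effective horizon]\label{horizon}
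Let $\theta_\eps\to\theta$.
\begin{enumerate}
\item[{\rm i)}] If $u_\eps\to u$ in $U$ and $G_\eps(y_\eps,u_\eps)/\lambda_\eps$ is bounded, then $y_\eps(0)=y^0$, all values of $y_\eps$ lie in $\Dc$, and $y_\eps(t)\to S(u)(t)$ for all $t<\theta$.
\item[{\rm ii)}] For all $(y,u)\in\mathcal A^\theta$ there exist $y_\eps\to y$ strongly in $H^1$ such that $G_\eps(y_\eps,u)/\lambda_\eps\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The first two claims hold because $y_\eps\in K(y^0)$ is continuous. If $0\le t<\theta$, then eventually $\theta_\eps>0$, so that $\lambda_\eps\le e^{-\theta_\eps/\eps}$ and $\lambda_\eps e^{t/\eps}\to0$. We conclude by \eqref{gap2} and Lemma \ref{causal}.

ii) If $\theta=T$, take $y_\eps=y^u_\eps$ and use Lemma \ref{causal}. Let $\theta<T$. Then eventually $\theta_\eps<T$, so that $\lambda_\eps\ge e^{-\theta_\eps/\eps}$. For $\delta>0$ and $0<2r<T-\theta$ set
\[
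\zeta_\delta=R_\delta\circ y,\qquad\chi_r(t)=\min\{1,(t-\theta-r)^+/r\},\qquad y^{r\delta}_\eps=y^u_\eps+\chi_r(\zeta_\delta-y^u_\eps).
\]
We have $\zeta_\delta\in H^1$ and $\phi(\zeta_\delta)\le\psi(\zeta_\delta)\le\psi(y^0)+\|y-y^0\|^2/(2\delta)$, so Lemma \ref{comp} applies. The integrand there vanishes on $(0,\theta+r)$. Together with \eqref{rate}, this gives
\[
G_\eps(y^{r\delta}_\eps,u)/\lambda_\eps\le c_{y,r,\delta}\,e^{(\theta_\eps-\theta-r)/\eps}\to0\qquad\text{as }\eps\to0.
\]
Put $w=y-S(u)$. By Lemma \ref{causal}, as $\eps\to0$,
\begin{equation}\label{rest}
y-y^{r\delta}_\eps\to(1-\chi_r)w+\chi_r(y-\zeta_\delta)\quad\text{strongly in }H^1.
\end{equation}

Since $y$ takes values in $\Dc$, we have $\zeta_\delta\to y$ pointwise as $\delta\to0$. Moreover $\|\dot\zeta_\delta\|\le\|\dot y\|$ a.e. Hence $\dot\zeta_\delta\to\dot y$ weakly, and then strongly, in $L^2$. For fixed $r$, the last term in \eqref{rest} thus tends to $0$ in $H^1$ as $\delta\to0$.

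Since $w=0$ on $[0,\theta]$, we have $\|w(t)\|\le\sqrt{2r}\,\|\dot w\|_{L^2(\theta,\theta+2r;H)}$ for $t\le\theta+2r$. Therefore
\[
\Big\|\frac{\mathrm d}{\mathrm dt}\big((1-\chi_r)w\big)\Big\|_{L^2}\le(1+\sqrt2)\|\dot w\|_{L^2(\theta,\theta+2r;H)}\to0\qquad\text{as }r\to0.
\]
Letting $\eps\to0$, then $\delta\to0$, and then $r\to0$, we conclude that
\[
\lim_{\eps\to0}\ \inf_{v\in H^1}\big\{\|v-y\|_{H^1}+G_\eps(v,u)/\lambda_\eps\big\}=0.\qedhere
\]
\end{proof}

The last lemma shows that \eqref{gap2} is asymptotically optimal at $t=T$, including the constant, whatever the energy.

\begin{lemma}[Terminal layer]\label{layer}
Let $u\in U$, $x=S(u)(T)$, $z\in D(\phi)$, $s\in[0,1]$, and $1\le L\le T/\eps$. Set
\[
\rho(t)=\frac{(e^{(t-T)/\eps}-e^{-L})^+}{1-e^{-L}},\qquad y=y^u_\eps+s\rho\,(z-y^u_\eps).
\]
Then
\[
e^{T/\eps}G_\eps(y,u)\le\frac{s^2\|z-x\|^2}{2(1-e^{-L})}+c_{z,L}\,s\sqrt\eps.
\]
\end{lemma}

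\begin{proof}
The function $\rho$ vanishes outside $I=(T-L\eps,T]$. On $I$ we have $e^{(T-t)/\eps}\le e^L$ and $0\le\dot\rho\le2/\eps$. By \eqref{rate} we also have $\|y^u_\eps-x\|\le c_L\sqrt\eps$ on $I$. From $\dot y=(1-s\rho)\dot y^u_\eps+s\dot\rho(z-y^u_\eps)$ we obtain
\[
\frac\eps2\big(\|\dot y\|^2-\|\dot y^u_\eps\|^2\big)\le\frac\eps2s^2\dot\rho^2\big(\|z-x\|^2+c_{z,L}\sqrt\eps\big)+c_z\,s\|\dot y^u_\eps\|\quad\text{on }I.
\]
The claim follows from Lemma \ref{comp} with $\zeta\equiv z$ and $\chi=s\rho$, because
\[
\eps\int_Ie^{(T-t)/\eps}\dot\rho^2\dt=\frac1{1-e^{-L}},\qquad\int_I\big(1+\|u\|+\|\dot y^u_\eps\|\big)\dt\le c_L\sqrt\eps.\qedhere
\]
\end{proof}

\section{Existence: proof of Theorem \ref{main}.{\rm i}}\label{existence}

The three functionals are nonnegative and not identically $\infty$. For each of them, take a minimizing sequence $(y_n,u_n)$ with bounded values. By (A1) we may assume that $u_n\to u$ in $U$.

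For \eqref{P}, the states $y_n=S(u_n)$ converge weakly in $H^1$ to $S(u)$ by Lemma \ref{contS}. For \eqref{Pe}, the states $y_n=y^{u_n}_\eps$ converge to $y^u_\eps$ by Lemma \ref{fixed}. In both cases the limit pair is admissible, and it is optimal by (A3).

For \eqref{Pel}, the values $G_\eps(y_n,u_n)$ are bounded. By \eqref{gap1} and \eqref{rate}, a subsequence of $(y_n)$ converges weakly in $H^1$. The limit pair is optimal, since $P_{\eps\lambda}$ is $\tau$-lower semicontinuous by (A3) and Lemma \ref{fixed}.

\section{Convergence: proof of Theorem \ref{main}.{\rm ii--v}}\label{convergence}

We repeatedly use the following standard argument. If $F_n\gto F$ and minimizers $(y_n,u_n)$ of $F_n$ $\tau$-converge to $(y,u)$, then
\begin{equation}\label{fund}
F(y,u)\le\liminf_n\min F_n\le\limsup_n\min F_n\le\inf F.
\end{equation}
So $(y,u)$ minimizes $F$. Since $\Gamma$-convergence is inherited by subsequences, $\min F_n\to\min F$ as soon as every subsequence of minimizers has a $\tau$-convergent subsequence.

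\subsection{Proof of Theorem \ref{main}.ii}
Let $(y_\eps,u_\eps)\tto(y,u)$ with $P_\eps(y_\eps,u_\eps)<\infty$ along a subsequence. Then $y=S(u)$ by Lemma \ref{causal}, and the $\liminf$ inequality follows from (A3). By the same lemma $y^u_\eps\to S(u)$ strongly in $H^1$, so $(y^u_\eps,u)$ is a recovery sequence for $(S(u),u)$.

Minimizers have the form $(y^{u_\eps}_\eps,u_\eps)$. Their convergence follows from (A1), Lemma \ref{causal}, and \eqref{fund}.

\subsection{Proof of Theorem \ref{main}.iii}
Suppose that $P_{\eps\lambda}(y_\lambda,u_\lambda)$ is bounded and $u_\lambda\to u$ in $U$. Then $G_\eps(y_\lambda,u_\lambda)\to0$, so that $y_\lambda\to y^u_\eps$ strongly in $H^1$ by \eqref{gap1} and Lemma \ref{fixed}. With (A3) this gives the $\liminf$ inequality. Since $P_{\eps\lambda}\le P_\eps$, constant sequences are recovery sequences and the minima are bounded. The same observation therefore applies to minimizers, and \eqref{fund} concludes the proof.

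\subsection{Proof of Theorem \ref{main}.iv}
Let $\theta_\eps\to\theta$ and $(y_\eps,u_\eps)\tto(y,u)$, with $P_{\eps\lambda_\eps}(y_\eps,u_\eps)$ bounded along a subsequence. For all $t$ we have $y_\eps(t)\to y(t)$ weakly in $H$, and the convex set $\Dc$ is weakly closed. By Lemma \ref{horizon}.i and the continuity of $y$ we get $(y,u)\in\mathcal A^\theta$. Hence
\[
P^\theta(y,u)=J(y,u)\le\liminf_{\eps\to0}P_{\eps\lambda_\eps}(y_\eps,u_\eps).
\]
Recovery sequences are provided by Lemma \ref{horizon}.ii and (A3). Thus $P_{\eps\lambda_\eps}\gto P^\theta$.

Assume now $D(\phi)\ne\{y^0\}$, and let $\theta<\theta'$ and $u\in U$. Choose $z\in D(\phi)$ with $z\ne S(u)(\theta')$, and a Lipschitz function $\chi:[0,T]\to[0,1]$ with $\chi=0$ on $[0,\theta]$ and $\chi(\theta')=1$. The pair $((1-\chi)S(u)+\chi z,u)$ lies in $\mathcal A^\theta\setminus\mathcal A^{\theta'}$. As $J$ is finite, $P^\theta\ne P^{\theta'}$.

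A $\Gamma$-limit of $P_{\eps\lambda_\eps}$ must equal $P^\theta$ for every limit point $\theta$ of $(\theta_\eps)$. So it exists exactly when $\theta_\eps$ converges, and it equals $P$ exactly when $\theta_\eps\to T$. By \eqref{par}, the latter means $\limsup\eps\log\lambda_\eps\le-T$.

\subsection{Proof of Theorem \ref{main}.v}
Condition \eqref{sharp} says that $\mu_\eps/\eps$ is bounded. In particular $\theta_\eps\to T$, and part iv) gives $\limsup\min P_{\eps\lambda_\eps}\le\min P$. Let $(y_\eps,u_\eps)$ be minimizers. Then $\gamma_\eps=G_\eps(y_\eps,u_\eps)/\lambda_\eps$ is bounded, and Lemma \ref{coer} yields
\begin{equation}\label{close}
\|\dot y_\eps-\dot y^{u_\eps}_\eps\|^2_{L^2}\le4\frac{\mu_\eps}\eps\gamma_\eps,\qquad\|y_\eps-y^{u_\eps}_\eps\|^2_{C^0}\le4\mu_\eps\gamma_\eps.
\end{equation}
From any subsequence we can extract another one with $u_\eps\to u$ in $U$. By \eqref{close} and Lemma \ref{causal}, $y_\eps\to S(u)$ in $C^0$ and weakly in $H^1$. Therefore
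\[
\min P\le J(S(u),u)\le\liminf_{\eps\to0}J(y_\eps,u_\eps)\le\limsup_{\eps\to0}\big(J(y_\eps,u_\eps)+\gamma_\eps\big)\le\min P.
\]
This shows that $(S(u),u)$ is optimal, that the minima converge, and that $\gamma_\eps\to0$. Returning to \eqref{close}, we find $y_\eps-y^{u_\eps}_\eps\to0$ strongly in $H^1$. If $u_\eps\to u$ strongly, Lemma \ref{causal} now gives $y_\eps\to S(u)$ strongly in $H^1$.

\begin{remark}
Suppose that all $J(\cdot,u)$ are $\Lambda$-Lipschitz for the $C^0$ norm. With $d=\|y-y^u_\eps\|_{C^0}$, estimate \eqref{gap2} gives $P_{\eps\lambda}(y,u)\ge J(y^u_\eps,u)-\Lambda d+d^2/(4\lambda e^{T/\eps})$. Minimizing in $d$ and using \eqref{rate} and $P_{\eps\lambda}\le P_\eps$, we obtain the error bound
\[
|\min P_{\eps\lambda}-\min P|\le c\Lambda\sqrt\eps+\Lambda^2\lambda e^{T/\eps}.
\]
\end{remark}

\section{Sharpness: proof of Theorem \ref{main}.{\rm vi}}\label{sharpness}

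Take $\eps_n\to0$ such that $\mu_n/\eps_n\to\infty$, where $\mu_n=\mu_{\eps_n}$, and write $\lambda_n=\lambda_{\eps_n}$. We first construct trajectories with vanishing penalty which are unbounded in $H^1$, and then a target which rewards them.

Let $x=S(\tilde u)(T)$ and $z\in D(\phi)\setminus\{x\}$. Let $y_n$ be given by Lemma \ref{layer} with $u=\tilde u$, $\eps=\eps_n$, $L=1$, and $s=s_n=\min\{1,(\eps_n\mu_n)^{1/4}\}$. Then
\begin{equation}\label{cheap}
\frac{G_{\eps_n}(y_n,\tilde u)}{\lambda_n}\le c_z\frac{s_n^2+s_n\sqrt{\eps_n}}{\mu_n}\le c_z\Big(\frac{\eps_n}{\mu_n}\Big)^{1/2}+c_z\Big(\frac{\eps_n}{\mu_n}\Big)^{3/4}\to0.
\end{equation}
Consider the linear functionals
\[
\ell_n(y)=\frac{\big(y(T)-y(T-\eps_n),\,z-x\big)}{\sqrt{\eps_n}\,\|z-x\|},
\]
which fulfill $|\ell_n(y)|\le\|\dot y\|_{L^2}$. We have $s_n/\sqrt{\eps_n}=\min\{\eps_n^{-1/2},(\mu_n/\eps_n)^{1/4}\}\to\infty$. Hence, by \eqref{rate},
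\[
b_n:=\ell_n(y_n)=\ell_n(y^{\tilde u}_{\eps_n})+\frac{s_n}{\sqrt{\eps_n}}\,\frac{(z-y^{\tilde u}_{\eps_n}(T),\,z-x)}{\|z-x\|}\to\infty.
\]
After dropping finitely many indices, we may assume $b_n\ge1$. Define the seminorm
\[
N(y)=\sup_nb_n^{-1/2}|\ell_n(y)|\le\|\dot y\|_{L^2}.
\]
It fulfills $N(y_n)\ge b_n^{1/2}$, and it is lower semicontinuous for uniform convergence. It is also sequentially weakly continuous on $H^1$. Indeed, if $v_k\to0$ weakly in $H^1$, then for every $m$
\[
\limsup_{k\to\infty}N(v_k)\le\sup_{n>m}b_n^{-1/2}\ \sup_k\|\dot v_k\|_{L^2},
\]
and the right-hand side tends to $0$ as $m\to\infty$.

The number $A=2+2\sup_{u\in U}N(S(u))$ is finite by Lemma \ref{contS}. Set
\[
J(y,u)=\|u-\tilde u\|_{L^2}+\frac{A\,\|u-\bar u\|_{L^2}}{1+N(y)}.
\]
By the properties of $N$, this target fulfills (A3) in both cases of (A1), and $J(\cdot,u)$ is upper semicontinuous for uniform convergence. For all $u\in U$,
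\[
J(S(u),u)\ge\|u-\tilde u\|_{L^2}+2\|u-\bar u\|_{L^2}\ge\|\bar u-\tilde u\|_{L^2}+\|u-\bar u\|_{L^2},
\]
with equality at $u=\bar u$. So $\bar u$ is the only optimal control of \eqref{P}, and $\min P=\|\bar u-\tilde u\|_{L^2}>0$. On the other hand, by \eqref{cheap}, any optimal control $u_n$ for $P_{\eps_n\lambda_n}$ satisfies
\[
\|u_n-\tilde u\|_{L^2}\le\min P_{\eps_n\lambda_n}\le P_{\eps_n\lambda_n}(y_n,\tilde u)\le\frac{A\|\tilde u-\bar u\|_{L^2}}{1+b_n^{1/2}}+o(1)\to0.
\]
This completes the proof of Theorem \ref{main}.

\section{Bolza targets: proof of Theorem \ref{bolza}}\label{secbolza}

\subsection{Proof of Theorem \ref{bolza}.i}
By continuity, the infima defining $f_\mu$ and $g_*$ may be taken over $\Dc$. They may also be taken over a dense sequence $(z_i)$ of $D(\phi)$, so $g_*$ is measurable. It is integrable because $0\le g_*\le g(\cdot,y^0)$.

\emph{Lower bound.} Let $u_\eps\to u$ in $U$ and choose $y_\eps$ with $P_{\eps\lambda_\eps}(y_\eps,u_\eps)\le j_\eps(u_\eps)+\eps$. Passing to a subsequence which realizes the $\liminf$, we may assume that these values are bounded. Lemma \ref{horizon}.i and Fatou's lemma give
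\[
\liminf_{\eps\to0}\int_0^Tg(t,y_\eps)\dt\ge\int_0^\theta g(t,S(u))\dt+\int_\theta^Tg_*\dt.
\]
Let $x_\eps=y^{u_\eps}_\eps(T)$, which tends to $x=S(u)(T)$ by Lemma \ref{causal}. By \eqref{gap2},
\begin{equation}\label{term}
f(y_\eps(T))+\frac{G_\eps(y_\eps,u_\eps)}{\lambda_\eps}\ge f(y_\eps(T))+\frac{a_\eps}{2\mu_\eps}\|y_\eps(T)-x_\eps\|^2.
\end{equation}
The left-hand side is bounded, $a_\eps\to1$, and $y_\eps(T)\in\Dc$. We claim that the right-hand side is at least $f_\mu(x)+o(1)$.
\begin{itemize}
\item If $\mu=0$, then \eqref{term} forces $y_\eps(T)\to x$, and $f$ is continuous.
\item If $0<\mu<\infty$, then $y_\eps(T)$ is bounded, so the last term equals $\|y_\eps(T)-x\|^2/(2\mu)+o(1)$.
\item If $\mu=\infty$, it suffices to drop the last term.
\end{itemize}
As $q$ is lower semicontinuous, we conclude that $\liminf j_\eps(u_\eps)\ge j_{\theta\mu}(u)$.

\emph{Upper bound.} Fix $u\in U$ and let $x=S(u)(T)$. We show that $\limsup j_\eps(u)\le j_{\theta\mu}(u)$. By dominated convergence, $J(\cdot,u)$ is continuous for uniform convergence. Lemma \ref{horizon}.ii thus gives
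\begin{equation}\label{up}
\limsup_{\eps\to0}j_\eps(u)\le J(y,u)\qquad\text{whenever }(y,u)\in\mathcal A^\theta.
\end{equation}
By \eqref{par}, $\theta<T$ implies $\mu=\infty$, so there are three cases.

If $\theta=T$ and $\mu=0$, we use \eqref{up} with $y=S(u)$.

If $\theta=T$ and $\mu>0$, we fix $z\in D(\phi)$ and $L\ge1$, and take $y_\eps$ from Lemma \ref{layer} with $s=1$. These trajectories are uniformly bounded, end at $z$, and converge to $S(u)$ pointwise on $[0,T)$. Hence
\[
\limsup_{\eps\to0}j_\eps(u)\le f(z)+\frac{\|z-x\|^2}{2\mu(1-e^{-L})}+\int_0^Tg(t,S(u))\dt+q(u).
\]
We let $L\to\infty$ and take the infimum over $z$.

If $\theta<T$, we fix $z\in D(\phi)$ and $k\in\mathbb N$. Choose a measurable $\zeta:(\theta,T)\to\{z_1,\dots,z_k\}$ with $g(t,\zeta(t))=\min_{i\le k}g(t,z_i)$. For small $r>0$, let $\zeta^r$ equal $S(u)(\theta)$ on $(-\infty,\theta+r)$, $\zeta$ on $[\theta+r,T-r]$, and $z$ on $(T-r,\infty)$. Define
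\[
y_r=S(u)\ \text{ on }[0,\theta],\qquad y_r(t)=\frac1{2r}\int_{t-r}^{t+r}\zeta^r(s)\ds\ \text{ for }t\in[\theta,T].
\]
The two definitions agree at $\theta$, and $(y_r,u)\in\mathcal A^\theta$ because $D(\phi)$ is convex. The functions $y_r$ are uniformly bounded, $y_r(T)=z$, and $y_r\to\zeta$ a.e. in $(\theta,T)$ as $r\to0$. So \eqref{up} yields
\[
\limsup_{\eps\to0}j_\eps(u)\le f(z)+\int_0^\theta g(t,S(u))\dt+\int_\theta^T\min_{i\le k}g(t,z_i)\dt+q(u).
\]
We let $k\to\infty$ and take the infimum over $z$.

This proves the $\Gamma$-convergence. Since $U$ is sequentially compact, the remaining assertions follow from the argument in \eqref{fund}, applied to almost minimizers of $j_\eps$.

\subsection{Proof of Theorem \ref{bolza}.ii}
If $\mu_\eps\to0$, then $\theta_\eps\to T$, and part i) gives $\inf P_{\eps\lambda_\eps}\to\min j_{T0}=\inf P$. If $f=0$, then $j_{T\mu}=j_{T0}$ for all $\mu$. Arguing along subsequences, we see that $\theta_\eps\to T$ suffices in this case.

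For the converse implications, fix $\bar u\in U$, let $x=S(\bar u)(T)$, and choose $z\in D(\phi)\setminus\{x\}$. Given $f$ and $g$, set $q(\bar u)=0$ and $q(u)=f(x)+\int_0^Tg(t,S(\bar u))\dt$ for $u\ne\bar u$. Then $q$ is lower semicontinuous and $\inf P=J(S(\bar u),\bar u)$. Consider a subsequence with $\theta_\eps\to\theta$ and $\mu_\eps\to\mu$.

If $\mu_\eps\not\to0$, we can arrange that $\mu>0$. Take $f(v)=\frac12\|v-z\|^2$ and $g=0$. The segment from $x$ to $z$ lies in $D(\phi)$, so
\[
j_{\theta\mu}(\bar u)\le\frac{\|x-z\|^2}{2(1+\mu)}<\frac{\|x-z\|^2}2=\inf P.
\]

If $\theta_\eps\not\to T$, we can arrange that $\theta<T$. Take $f=0$, $g(t,v)=0$ for $t\le\theta$, and $g(t,v)=\|v-z\|^2$ for $t>\theta$. Then
\[
j_{\theta\mu}(\bar u)=0<\int_\theta^T\|S(\bar u)-z\|^2\dt=\inf P.
\]
In both cases, part i) shows that $\inf P_{\eps\lambda_\eps}$ does not converge to $\inf P$.

\begin{thebibliography}{99}

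\bibitem{AS} G.~Akagi, U.~Stefanelli. A variational principle for gradient flows of nonconvex energies. \emph{J. Convex Anal.} 23 (2016), 53--75.

\bibitem{Brezis} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, Amsterdam, 1973.

\bibitem{DM} G.~Dal Maso. \emph{An introduction to $\Gamma$-convergence}. Birkh\"auser, Boston, 1993.

\bibitem{FSV} T.~Fukao, U.~Stefanelli, R.~Voso. Optimal control of gradient flows via the Weighted Energy-Dissipation method. \emph{J. Evol. Equ.} 25 (2025), Paper No.~54.

\bibitem{GQ} M.~Gobbino, F.~Quattrocchi. On the elliptic regularization of maximal slope curves. Preprint, arXiv:2611.08377, 2026.

\bibitem{Ilmanen} T.~Ilmanen. Elliptic regularization and partial regularity for motion by mean curvature. \emph{Mem. Amer. Math. Soc.} 108 (1994), no.~520.

\bibitem{MO} A.~Mielke, M.~Ortiz. A class of minimum principles for characterizing the trajectories and the relaxation of dissipative systems. \emph{ESAIM Control Optim. Calc. Var.} 14 (2008), 494--516.

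\bibitem{MS} A.~Mielke, U.~Stefanelli. Weighted energy-dissipation functionals for gradient flows. \emph{ESAIM Control Optim. Calc. Var.} 17 (2011), 52--85.

\bibitem{PS} L.~Portinale, U.~Stefanelli. Penalization via global functionals of optimal-control problems for dissipative evolution. \emph{Adv. Math. Sci. Appl.} 28 (2019), 425--447.

\bibitem{RSSS} R.~Rossi, G.~Savar\'e, A.~Segatti, U.~Stefanelli. Weighted Energy-Dissipation principle for gradient flows in metric spaces. \emph{J. Math. Pures Appl.} 127 (2019), 1--66.

\bibitem{ST} E.~Serra, P.~Tilli. Nonlinear wave equations as limits of convex minimization problems: proof of a conjecture by De Giorgi. \emph{Ann. of Math.} 175 (2012), 1551--1574.

\end{thebibliography}

\end{document}
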